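# Lexicographical Representation of Convex Sets: Line Tests and Sharp Bounds on the Number of Inequalities

Claude

*Autonomous unpublished manuscript*

We prove that a convex set in $\mathbb R^n$ is the solution set of a system of strict lexicographical inequalities of rank $m$ if and only if, for each outside point, every $(m+1)$-dimensional affine manifold through that point contains a line through it missing the set. A similar test, in dimension $m$, applies to weak inequalities. We then bound the size of such representations. Let $2\le m<n$, and suppose that a nonempty set passing the first test is described by $N<\infty$ lexicographical inequalities of arbitrary ranks. Then it is described by at most
$$\Big(n-m+2-\Big\lceil\frac{n-m}{m+2}\Big\rceil\Big)N$$
weak or strict inequalities of rank at most $m$. The factor is best possible for all such $n$ and $m$. We also find the best factor for $m=1$.

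*Keywords:* Convex sets, lexicographical separation, hemispaces, lexicographical inequality systems

*2020 Mathematics Subject Classification:* 52A20, 90C25

## 1. Introduction

The description of convex sets by inequalities is a basic tool in convexity and optimization. Weak linear inequalities describe the closed convex subsets of $\mathbb R^n$, and strict ones describe the evenly convex sets of Fenchel [4]. To reach all convex sets one needs semispaces [5, 6] or, in analytic terms, inequalities $Ax<_Lz$ in the lexicographical order [9, 10]. The rank of $A$ measures how far such an inequality is from a linear one. Martínez-Legaz and Vicente-Pérez [12] proved that a convex set can be described by strict, respectively weak, inequalities of rank $m$ exactly when it has a property that they call $\mathcal O(m)$, respectively $\mathcal C(m)$. We recall this in Theorem 2.2.

The purpose of this paper is to strengthen that theorem in two respects. First, properties $\mathcal O(m)$ and $\mathcal C(m)$ require the existence of auxiliary manifolds of dimension $n-m+1$, subject to convexity and hull conditions. We replace them by tests involving only straight lines. The tests give a min–max formula for the least rank needed at a given point. They also show that the two properties are decided by the sections of dimension $m+1$ and $m$, respectively, whatever the ambient dimension.

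Second, the systems obtained in [12] contain one inequality for each outside point. Our main result, Theorem 4.3, shows that under the same hypotheses a finite representation can always be converted into a finite one of rank at most $m$, and it gives the exact worst-case cost. For $2\le m<n$ the number of inequalities is multiplied by at most
$$\gamma(n,m):=n-m+2-\Big\lceil\frac{n-m}{m+2}\Big\rceil ,$$
and no smaller factor works. Under $\mathcal O(m)$ the new inequalities may be weak or strict, and under $\mathcal C(m)$ they can all be taken weak.

Some earlier work is close to these results. For $m=1$, even convexity was characterized through lineality spaces of tangent cones by Daniilidis and Martínez-Legaz [3], and its behaviour under sections was studied by Klee, Maluta and Zanco [7]. We claim no novelty for the line tests in that case. Our proof of the tests iterates the tangent cone construction, as in facial reduction [2], and the resulting certificates resemble those of Liu and Pataki [8]. Scott [14] has recently related facial reduction to lexicographical maps. Finite representations of nonclosed convex sets were studied by Scowcroft [15]. Banakh and Hetman [1] showed, also in infinite dimensions, that a closed convex set which is a finite intersection of hemispaces of its affine hull is polyhedral. This is a qualitative reduction to rank one. We know of no earlier bound for the intermediate ranks.

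The paper is organized as follows. Section 2 fixes the terminology and states the result of [12]. Section 3 contains the line tests for open and closed separation. Section 4 deals with the number of inequalities.

## 2. Preliminaries

We follow the notation of [12]. Thus $\mathbb N_p:=\{1,\dots,p\}$, and $\mathbb U_{m,n}$ is the set of $m\times n$ matrices of rank $m$. We write $x<_Ly$ if the first nonzero component of $x-y$ is negative. A sum of vectors that are $\le_L0$ is again $\le_L0$, and it vanishes only if each term does.

The symbols $\operatorname{cl}$, $\operatorname{ri}$, $\operatorname{aff}$ and $\operatorname{eco}$ denote closure, relative interior, affine hull and evenly convex hull. We put $\dim\emptyset:=-1$. Throughout, $C$ is a nonempty convex subset of $\mathbb R^n$. We use the calculus of relative interiors [13, Section 6] freely.

### 2.1. Open and Closed Separation

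**Definition 2.1 ([12]).** Let $m\in\mathbb N_n$. The set $C$ has property $\mathcal O(m)$ if, whenever $F$ is a face of $C$ with $\dim F\le n-m+1$ and $\bar x\in(\operatorname{eco}F)\setminus C$, some affine manifold $M\ni\bar x$ of dimension $n-m+1$ has $C\setminus M$ convex and $\bar x\notin\operatorname{eco}(C\cap M)$. Property $\mathcal C(m)$ is obtained by writing $\operatorname{cl}$ for $\operatorname{eco}$.

**Theorem 2.2 ([12, Theorems 3.4 and 3.9]).** *Let $m\in\mathbb N_n$.*

(a) *$C$ has property $\mathcal O(m)$ if and only if for each $x_0\notin C$ there is $A\in\mathbb U_{m,n}$ with $Ax<_LAx_0$ for all $x\in C$.*

(b) *$C$ has property $\mathcal C(m)$ if and only if for each $x_0\notin C$ there are $A\in\mathbb U_{m,n}$ and $z\in\mathbb R^m$ with $Ax\le_Lz<_LAx_0$ for all $x\in C$.*

In particular, $\mathcal C(m)$ implies $\mathcal O(m)$, and $\mathcal O(1)$ means even convexity. The two properties characterize the solution sets of systems of strict and of weak inequalities of rank $m$, respectively [12, Corollaries 3.5 and 3.10].

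### 2.2. Lexicographical Inequalities

An *inequality of rank $k$* is a relation $Ax\le_Lz$ (*weak*) or $Ax<_Lz$ (*strict*) with $A\in\mathbb U_{k,n}$. Its solution set is a *hemispace*, that is, a convex set with convex complement [11].

We write every inequality as $f\le_L0$, where $f=(f_1,f_2,\dots)$ is a finite list of affine functions, called *rows*. For a strict inequality this is done by appending the constant row $1$ to $Ax-z$. Conversely, if a list $f$ has at most $m$ rows, then each of $f\le_L0$ and $f<_L0$ is trivial or equivalent to an inequality of rank at most $m$. Indeed, a row that is constant on the zero set of the preceding rows either can be deleted or ends the list.

The row $f_i$ *rejects* $x$ if $f_1(x)=\dots=f_{i-1}(x)=0<f_i(x)$. In that case the inequality *excludes* $x$. An inequality is *valid* if it excludes no point of $C$. The *trace* of $f_i$ is the set $\{x\in C:f_1(x)=\dots=f_{i-1}(x)=0\}$. Two facts will be used constantly.

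(F1) Each row of a valid inequality is nonpositive on the closure of its trace.

(F2) If $f\le_L0$ on a convex set $S$ and $f_1,\dots,f_i$ vanish at a point of $\operatorname{ri}S$, then they vanish on $S$.

**Definition 2.3.** Let $p\notin C$ and let $V$ be a linear subspace. We say that $C$ *touches $p$ along $V$* if $p\in\operatorname{cl}(C\cap r)$ for every line $r$ with $p\in r\subset p+V$.

**Lemma 2.4.** *Suppose that $C$ touches $p$ along $V$ and that the row $f_l$ of a valid inequality rejects $p$. Then the linear part of $(f_1,\dots,f_{l-1})$ is injective on $V$. In particular, $l>\dim V$.*

**Proof.** Otherwise $f_1,\dots,f_{l-1}$ vanish on a line of $p+V$ through $p$. Then $p$ lies in the closure of the trace of $f_l$, contrary to (F1). □

## 3. Lexicographical Separation

Both tests rest on one construction. Suppose that $0\notin C$, and put $L_0:=\mathbb R^n$ and $C_0:=C$. As long as $C_k\ne\emptyset$, let $K_k$ be the closed convex cone generated by $C_k$, and put
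$$L_{k+1}:=K_k\cap(-K_k)\subset L_k,\qquad C_{k+1}:=C\cap L_{k+1}.$$
Choose $c_k\in\operatorname{ri}C_k$. Since $K_k\cap L_{k+1}^\perp$ is a pointed closed cone, we can also choose $a_{k+1}\in L_{k+1}^\perp$ with $a_{k+1}^Tx<0$ on $K_k\setminus L_{k+1}$.

**Lemma 3.1.** *Suppose that $C_k\ne\emptyset$. Let $V:=\operatorname{span}\{c_0,\dots,c_k\}$, and let $B$ have rows $a_1^T,\dots,a_{k+1}^T$. Then:*

(a) *$\dim V=\operatorname{rank}B=k+1$.*

(b) *$Bx=0$ on $C_{k+1}$, and $Bx<_L0$ on $C\setminus C_{k+1}$.*

(c) *Every line of $V$ through $0$ meets $C$. If $0\in\operatorname{cl}C_k$, then $C$ touches $0$ along $V$.*

**Proof.** For $i\le k$ we have
$$c_i+L_{i+1}\subset\operatorname{ri}K_i=\{\lambda c:\lambda>0,\ c\in\operatorname{ri}C_i\}.\tag{1}$$
The right-hand side does not contain $0$, so $c_i\notin L_{i+1}$. Hence $a_{i+1}^Tc_i<0$, whereas $a_j^Tc_i=0$ for $j\le i$. This gives (a). The same sign pattern holds at every point of $C_i\setminus C_{i+1}$, which gives (b).

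Each line of $V$ through $0$ contains a vector $c_i+\sum_{j>i}t_jc_j$. By (1), it therefore contains a point $c\in\operatorname{ri}C_i$. If $0\in\operatorname{cl}C_k\subset\operatorname{cl}C_i$, then $(0,c]\subset C_i$. This proves (c). □

### 3.1. Open Lexicographical Separation

**Theorem 3.2.** *Let $x_0\notin C$ and $m\in\mathbb N_n$. Then the following are equivalent:*

(i) *There is $A\in\mathbb U_{m,n}$ with $Ax<_LAx_0$ for all $x\in C$.*

(ii) *Some valid inequality of rank at most $m$ excludes $x_0$.*

(iii) *Every $(m+1)$-dimensional affine manifold through $x_0$ contains a line through $x_0$ that misses $C$.*

*Hence the least $m$ satisfying* (i) *equals the largest dimension of an affine manifold through $x_0$ in which all lines through $x_0$ meet $C$.*

**Proof.** We may assume $x_0=0$. Clearly (i) implies (ii).

(ii) ⇒ (iii). The kernel of the matrix of the inequality misses $C$ and has codimension at most $m$. It meets every $(m+1)$-dimensional subspace in at least a line.

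(iii) ⇒ (i). By Lemma 3.1(a) and (c), $C_k=\emptyset$ for some $k\in\mathbb N_m$. By (b), the matrix $B$ with rows $a_1^T,\dots,a_k^T$ satisfies $Bx<_L0$ on $C$. Append rows to obtain rank $m$. □

**Corollary 3.3.** *The set $C$ has property $\mathcal O(m)$ if and only if* (iii) *holds at every $x_0\notin C$. For $m<n$, this is the case if and only if $C\cap M$ has property $\mathcal O(m)$ in $M$ for every $(m+1)$-dimensional affine manifold $M$ meeting $C$.*

The dimension $m+1$ cannot be lowered. The set $\{x:(x_1,\dots,x_{m+1})<_L0\}$ fails the test, which is vacuous in dimensions up to $m$.

Applying Theorem 3.2 to $C-D$ gives the exact rank in the separation theorem for two sets of [10].

**Corollary 3.4.** *Let $D$ be a nonempty convex set disjoint from $C$. The least $m$ for which some $A\in\mathbb U_{m,n}$ satisfies $Ax<_LAy$ for all $x\in C$ and $y\in D$ equals the largest dimension of a subspace in which every line is parallel to a line meeting both $C$ and $D$.*

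### 3.2. Closed Lexicographical Separation

**Theorem 3.5.** *Let $x_0\notin C$ and $m\in\mathbb N_n$. Then the following are equivalent:*

(i) *There are $A\in\mathbb U_{m,n}$ and $z\in\mathbb R^m$ with $Ax\le_Lz<_LAx_0$ for all $x\in C$.*

(ii) *Some valid weak inequality of rank at most $m$ excludes $x_0$.*

(iii) *Every $m$-dimensional affine manifold through $x_0$ contains a line $r\ni x_0$ with $x_0\notin\operatorname{cl}(C\cap r)$.*

**Proof.** Clearly (i) implies (ii), and Lemma 2.4 shows that (ii) implies (iii).

(iii) ⇒ (i). Assume $x_0=0$ and put $z:=(0,\dots,0,-1)^T$. If $C_k=\emptyset$ for some $k<m$, complete $a_1^T,\dots,a_k^T$ to a matrix $A\in\mathbb U_{m,n}$.

Otherwise, Lemma 3.1(c) gives $0\notin\operatorname{cl}C_{m-1}$. Choose $a$ with $a^Tx\le-1$ on $C_{m-1}$, and let $A$ have rows $a_1^T,\dots,a_{m-1}^T,a^T$. Its rank is $m$, since the first $m-1$ rows are independent and vanish on $C_{m-1}$.

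In both cases (i) follows from Lemma 3.1(b). □

**Corollary 3.6.** *The set $C$ has property $\mathcal C(m)$ if and only if statement* (iii) *of Theorem 3.5 holds at every $x_0\notin C$. This is the case if and only if $C\cap M$ has property $\mathcal C(m)$ in $M$ for every $m$-dimensional affine manifold $M$ meeting $C$.*

## 4. Lexicographical Representation

We now turn to the number of inequalities. In finite systems we must admit weak inequalities and ranks smaller than $m$, as the example of a closed halfspace shows.

**Definition 4.1.** Let $\rho(n,m)$ be the least constant $\rho$ with the following property. Every nonempty set in $\mathbb R^n$ that has property $\mathcal O(m)$ and is described by $N<\infty$ inequalities is also described by at most $\rho N$ weak or strict inequalities of rank at most $m$.

Obviously $\rho(n,n)=1$. The other extreme case is elementary too.

**Proposition 4.2.** *One has $\rho(3,1)=8/3$, and $\rho(n,1)=(n+2)/2$ for all other $n\ge2$.*

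**Proof.** Let $C$ be evenly convex and described by $N$ inequalities, and put $q:=n-\dim C$. In each inequality take the first row not vanishing on $C$, if there is one. These rows are negative on $\operatorname{ri}C$, and each point of $\operatorname{aff}C$ at which they are all negative lies in $C$. Hence $P:=\operatorname{cl}C$ is a polyhedron with at most $N$ facets.

A point of $P\setminus C$ lies on a hyperplane missing $C$, so the smallest face of $P$ containing it misses $C$. Thus $C$ arises from $P$ by deleting the maximal faces that miss $C$. There are at most $N$ of these, because the midpoint of relative interior points of two of them lies in $C$.

We can therefore describe $C$ by one strict linear inequality for each such face, one weak inequality for each facet meeting $C$ and, if $q\ge1$, $q+1$ weak inequalities for $\operatorname{aff}C$. If $q=0$, the total is at most $2N$. If $q\ge1$, then $N\ge2$. In that case the total is at most $n+2$ when $\dim C\le1$ or $N=2$, since $P$ then has at most two, respectively three, nonempty proper faces. Otherwise $n,N\ge3$, and the total is at most $n-1+2N\le(n+5)N/3$. This proves the upper bounds.

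In any finite linear system describing a convex set of codimension $q\ge1$, at least $q+1$ inequalities vanish on the set. An open segment therefore needs $n+2$ linear inequalities, although it is described by
$$(x_2,\dots,x_n,x_1)>_L0,\qquad(x_2,\dots,x_n,x_1-1)<_L0.$$
In $\mathbb R^3$, a triangle without its vertices needs two linear inequalities for its plane, three weak ones for its edges and three strict ones for its vertices. If it lies in the plane $x_3=0$ and has edge inequalities $\ell_i\ge0$, it is described by three inequalities $(\pm x_3,\ell_i,\ell_{i+1})>_L0$, with indices modulo $3$ and both signs occurring. □

The main result of the paper covers all the remaining ranks.

**Theorem 4.3.** *Let $2\le m<n$ and*
$$\gamma:=n-m+2-\Big\lceil\frac{n-m}{m+2}\Big\rceil .$$
*Let $C\ne\emptyset$ be the solution set of $N<\infty$ weak or strict inequalities of arbitrary ranks.*

(a) *$C$ has property $\mathcal O(m)$ if and only if it is the solution set of at most $\gamma N$ weak or strict inequalities of rank at most $m$.*

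(b) *$C$ has property $\mathcal C(m)$ if and only if it is the solution set of at most $\gamma N$ weak inequalities of rank at most $m$.*

*In neither statement can $\gamma$ be replaced by a smaller constant. In particular, $\rho(n,m)=\gamma$.*

The "if" parts follow from Theorems 2.2, 3.2 and 3.5. The converses are proved in Subsections 4.1 and 4.2, and optimality in Subsection 4.3. From now on $d:=n-m$.

### 4.1. Traces and Carriers

Assume that $C$ has property $\mathcal O(m)$. Write the given system as $f^s\le_L0$, $s\in\mathbb N_N$, and call its rows the *given rows*.

The *truncation* of $f^s\le_L0$ is the inequality formed by its first $m$ rows, or by all its rows if there are fewer. Let $Q\supset C$ be the solution set of the $N$ truncations. At a point of $Q\setminus C$, the first $m$ rows of some longer list $f^s$ vanish. Hence
$$Q\setminus C\ \text{ is covered by finitely many affine manifolds of dimension }d.\tag{2}$$

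Let $G$ be the trace, possibly empty, of a given row. Define
$$T_G:=\{x\in Q:\ \text{no given row whose trace properly contains }G\text{ rejects }x\}.$$
Traces decrease along each list $f^s$, so the rows in question form an initial part of it. Therefore $T_G$ is convex. It contains $C$.

**Lemma 4.4.** *If $M$ is an affine manifold with $C\cap M\supsetneq G$, then $T_G\cap M\subset\operatorname{cl}(C\cap M)$. Consequently, a valid inequality holds on $T_G$ whenever the traces of all its rows properly contain $G$.*

**Proof.** Let $x\in T_G\cap M$ and $u\in\operatorname{ri}(C\cap M)$, and fix $s$. Let $f^s_i$ be the first row not vanishing at $u$, or the last row if all vanish there. By (F2), its trace contains $C\cap M$. Hence $(f^s_1,\dots,f^s_i)(x)\le_L0$.

At $u$ this shortened list is either $<_L0$, or it is zero and equal to the whole list. In both cases $f^s\le_L0$ at $tx+(1-t)u$ for $0<t<1$. As $s$ is arbitrary, these points lie in $C\cap M$, which proves the first assertion. The second follows from (F1), applied to the rows in turn. □

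Call a pair $(s,G)$ *active* if some row of $f^s$ with trace $G$ rejects a point of $T_G$. For such a pair, let $E(s,G)$ be the zero set of the rows of $f^s$ that precede the first row with trace $G$, and put
$$S(s,G):=T_G\cap E(s,G).$$
This set is convex, its intersection with $C$ is $G$, and by (F1) it is not contained in $\operatorname{cl}G$.

Given $x\in Q\setminus C$, choose among the given rows rejecting $x$ one with maximal trace $G$. Then $x\in T_G$. Thus
$$\begin{gathered}\text{each }x\in Q\setminus C\text{ lies in }S(s,G)\text{ for some active pair }(s,G)\\ \text{such that a row of }f^s\text{ with trace }G\text{ rejects }x.\end{gathered}\tag{3}$$

**Lemma 4.5.** *Let $(s,G)$ be active and $S:=S(s,G)$. Then $\dim S\le d$. Moreover, there is a possibly empty list $h$ of at most $m$ rows, with independent linear parts, whose zero set $H$ satisfies*
$$S\subset H,\qquad C\cap H=G,$$
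*and such that $h\le_L0$ on $T_G$. At most $m-1$ rows are needed if $G\ne\emptyset$ or if $C$ has property $\mathcal C(m)$.*

**Proof.** The set $(\operatorname{ri}S)\setminus\operatorname{cl}G$ is nonempty, open in $\operatorname{aff}S$ and contained in $Q\setminus C$. So (2) gives $\dim S\le d$. Pick a point $p$ in this set.

By Theorem 2.2(a), there is a list $b(x)=A(x-p)$ of $m$ rows with $b<_L0$ on $C$. Under $\mathcal C(m)$, use Theorem 2.2(b) instead, and let $b$ consist of the rows of $Ax-z$ preceding the one that rejects $p$. In both cases
$$b\le_L0\text{ on }C,\qquad b(p)=0,\qquad p\notin\operatorname{cl}(C\cap\{b=0\}).$$

Let $H_j$ be the zero set of the first $j$ rows of $b$, with $H_0=\mathbb R^n$. Suppose that $S\subset H_j$ and $C\cap H_j\ne G$. By Lemma 4.4, $S\subset\operatorname{cl}(C\cap H_j)$. Hence $b$ has a further row $b_{j+1}$, and this row is nonpositive on $S$. It vanishes at $p\in\operatorname{ri}S$, so $S\subset H_{j+1}$.

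We thus reach a first $j$ with $S\subset H_j$ and $C\cap H_j=G$. Put $h:=(b_1,\dots,b_j)$. Lemma 4.4 gives $h\le_L0$ on $T_G$. The value $j=m$ can occur only for the first choice of $b$, and then $G=\emptyset$. □

We fix such a list $h$ for each active pair and call it the *carrier* of the pair. Suppose that $G\ne\emptyset$, and let $\varphi$ be an affine function with $\varphi\le0$ on $G$. We denote by $[s,G;\varphi]$ the inequality
$$(h,\varphi)\le_L0 .$$
It is valid, and it excludes every $x\in H$ with $\varphi(x)>0$. Since $\varphi$ cannot be a positive constant on $H$, it is trivial or equivalent to a weak inequality of rank at most $m$.

**Lemma 4.6.** *Let $G\ne\emptyset$ occur in an active pair. There is a list $\psi$ of $m$ affine functions, vanishing on $G$, such that $\psi\ge_L0$ on $T_G$ and the set $F:=\{x\in T_G:\psi(x)=0\}$ satisfies*
$$\operatorname{ri}G\subset\operatorname{ri}F,\qquad F\subset S(s,G)\ \text{ for every active pair }(s,G).$$

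**Proof.** Consider the truncations, together with the inequalities $[s,G';f^s_i]$ for which $(s,G')$ is active, $G'\supsetneq G$ and $f^s_i$ has trace $G'$. These finitely many inequalities have at most $m$ rows each. By Lemma 4.4 they hold on $T_G$.

They describe $T_G$. Indeed, let $x\in Q\setminus T_G$. Among the given rows that reject $x$ and have a trace properly containing $G$, choose one, $f^s_i$, with maximal trace $G'$. Then $x\in T_{G'}$. So $(s,G')$ is active, $x\in S(s,G')$, and $[s,G';f^s_i]$ excludes $x$.

In each of these inequalities take the longest initial list of rows vanishing on $G$, and pad it with zero rows to length $m$. Let $-\psi$ be the sum of the resulting lists, and let $M$ be their common zero set. Each list is $\le_L0$ on $T_G$. Hence $\psi\ge_L0$ on $T_G$ and $F=T_G\cap M$.

Let $g\in\operatorname{ri}G$. In each inequality the next row, if there is one, is negative at $g$. Thus $F$ contains a neighbourhood of $g$ in $M$, and $g\in\operatorname{ri}F$. Finally, the list defining $E(s,G)$ is $\le_L0$ on $T_G$ and vanishes at $g$. By (F2) it vanishes on $F$. □

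### 4.2. The Upper Bound

For nonnegative integers $k$ and $e$, put
$$\Phi(k):=k-\Big\lceil\frac{k}{m+2}\Big\rceil,\qquad \beta(e):=\Phi(e+2)-1=e-\Big\lceil\frac{e-m}{m+2}\Big\rceil .$$
Then $\gamma=2+\Phi(d)$. The function $\Phi$ is superadditive and satisfies $\Phi(k)\le\Phi(k+1)\le\Phi(k)+1$. In particular, $\beta$ is nondecreasing. Since $m\ge2$, for $0\le r\le m$ and $q\ge2$ we have
$$\begin{gathered}\beta(r)=r,\qquad\beta(r+1)=\min\{r+1,m\},\\ \beta(r+q)\ge r+q-\lceil q/4\rceil\ge r+\tfrac q2,\qquad \beta(q)\ge q-\lceil (q-2)/4\rceil\ge\tfrac{q+1}2 .\end{gathered}\tag{4}$$

**Proof of the "only if" parts of Theorem 4.3.** The new system consists of the $N$ truncations and the valid inequalities added in Steps 1–3.

*Step 1: the empty trace.* For each active pair $(s,\emptyset)$ with carrier $h$, add $h<_L0$. This inequality has rank at most $m$ and excludes $S(s,\emptyset)$.

*Step 2: points outside $\operatorname{aff}G$.* Fix $G\ne\emptyset$ such that the set $I:=\{s:(s,G)\text{ is active}\}$ is nonempty. Write $S_s:=S(s,G)$ and $e(s,G):=\dim S_s-\dim G$. We shall exclude all the sets $S_s\setminus\operatorname{aff}G$, $s\in I$, with at most
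$$\sum_{s\in I}\beta(e(s,G))\tag{5}$$
inequalities. Take $\psi$ and $F$ from Lemma 4.6, and put $q:=\dim F-\dim G$.

For each $s\in I$, discard those rows of $\psi$ which, on $\operatorname{aff}S_s$, are linear combinations of the preceding ones. Let $r_s$ rows remain. They are independent on $\operatorname{aff}S_s$ and vanish on $F$, so
$$r_s\le m,\qquad r_s+q\le e(s,G).$$
Add $[s,G;\psi_l]$ for each remaining row $\psi_l$. At a point of $S_s\setminus F$, the first nonzero row of $\psi$ is positive and has not been discarded. Hence these inequalities exclude $S_s\setminus F$. If $q=0$ we are done, since $r_s\le\beta(e(s,G))$.

Let $q\ge1$. It remains to exclude $F\setminus\operatorname{aff}G$. We first show that $I$ has at least two elements. Take $g\in\operatorname{ri}G$ and a vector $v$ with $g\pm v\in F\setminus\operatorname{aff}G$. Choose $v$ so small that every given row negative at $g$ is negative at $g\pm v$. These two points are not in $C$.

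If $f^s_i$ rejects one of them, then $f^s_1,\dots,f^s_i$ vanish at $g$, by the choice of $v$. So the trace of $f^s_i$ contains $G$. It equals $G$ because $g\pm v\in T_G$, and thus $s\in I$. No valid inequality excludes both points. We may therefore fix distinct $s,s'\in I$, with $r_s\ge r_{s'}$.

Choose affine functions $\chi_0,\dots,\chi_q$ with sum zero whose common zero set in $\operatorname{aff}F$ is $\operatorname{aff}G$. At each point of $F\setminus\operatorname{aff}G$, one of them is positive.

- If $r_s=0$, add the $q+1$ inequalities $[s,G;\chi_i]$.
- If $r_s\ge1$, replace one inequality $[s,G;\psi_l]$ by the $q+1$ inequalities $[s,G;\psi_l+\chi_i]$. Since $\sum_i\chi_i=0$, they exclude everything that the replaced one did. Since $\psi_l=0$ on $F$, they also exclude $F\setminus\operatorname{aff}G$.

When $r_s=r_{s'}=m$, one more inequality can be saved. Let $h$ be the carrier of $(s,G)$, with zero set $H$. All rows of $\psi$ were used for $s$, so the inequalities attached to $s$ exclude $(T_G\cap H)\setminus F$. As $h\le_L0$ on $T_G$, the inequalities $[s',G;-h_l]$, of which there are at most $m-1$, exclude $S_{s'}\setminus H$. We use them in place of the $m$ inequalities attached to $s'$.

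The number of inequalities attached to $s$ and $s'$ together is now at most
$$\begin{cases}q+1&\text{if }r_s=r_{s'}=0,\\ 2m-1+q&\text{if }r_s=r_{s'}=m,\\ r_s+r_{s'}+q&\text{otherwise.}\end{cases}$$
By (4), this does not exceed $\beta(r_s+q)+\beta(r_{s'}+q)$. The bound (5) follows.

*Step 3: points in $\operatorname{aff}G$.* Let $(s,G)$ be active, with $G\ne\emptyset$. Among the rows of $f^s$ with trace $G$, only the last can fail to vanish on $G$. If it does fail, call it $\varphi$ and put
$$W(s,G):=\{x\in S(s,G)\cap\operatorname{aff}G:\varphi(x)>0\}.$$
Otherwise put $W(s,G):=\emptyset$.

Suppose that $s$ has a further active trace after $G$, and let $G'\subsetneq G$ be the next one. Then $\varphi$ exists, and Lemma 4.4, applied to $T_{G'}$ and $E(s,G)$, gives
$$S':=S(s,G')\subset(\operatorname{cl}G)\cap\{\varphi=0\},\qquad\text{so that}\quad\dim S'\le\dim G-1.\tag{6}$$

We add $[s,G;\varphi]$ unless $W(s,G)=\emptyset$, or $G'$ exists and $\dim S'=\dim G-1$. Put $w(s,G):=1$ if the inequality is added, and $w(s,G):=0$ otherwise.

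We claim that the new system excludes every set $W(s,G)$. We fix $s$ and argue by induction, starting from its smallest active trace. Only the case $\dim S'=\dim G-1$ needs proof.

In this case the new system excludes some point $p\in\operatorname{ri}S'$. If $S'\not\subset\operatorname{aff}G'$, this follows from Step 1 or Step 2. Otherwise, since $(s,G')$ is active, $W(s,G')$ is nonempty and open in $S'$. It therefore meets $\operatorname{ri}S'$, and the induction hypothesis applies.

Let $b\le_L0$ be a new inequality excluding $p$. Since $p\in\operatorname{cl}G$, not all rows of $b$ vanish on $G$. Let $b_l$ be the first that does not. Then $b_l\le0$ on $\operatorname{cl}G\supset S'$, while $b_l(p)\ge0$. Hence $b_l$ vanishes on $S'$, which spans the hyperplane $\{\varphi=0\}$ of $\operatorname{aff}G$. On $\operatorname{aff}G$, the row $b_l$ is thus a positive multiple of $\varphi$, and the preceding rows vanish. So $b\le_L0$ excludes $W(s,G)$, and the claim is proved.

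By (3) and Steps 1–3, the new system excludes every point of $Q\setminus C$. Its solution set is therefore $C$.

*Step 4: counting.* Fix $s$, and let $G_1\supsetneq\dots\supsetneq G_t$ be its nonempty active traces. Put
$$e_j:=e(s,G_j),\qquad w_j:=w(s,G_j),\qquad n_j:=e_j+w_j+1.$$
Charge to $s$ its truncation, its inequality from Step 1 if there is one, and the amount $\beta(e_j)+w_j\le\Phi(n_j)$ for each $j$. By (5), these charges cover the whole new system.

If an active trace $G'$ follows $G_j$, then (6) and the rule of Step 3 give
$$\dim S(s,G')\le\dim G_j-1-w_j=\dim S(s,G_j)-n_j .$$
All these dimensions lie between $0$ and $d$, by Lemma 4.5. If $(s,\emptyset)$ is active, it follows that $\sum_jn_j\le d$, and the charge is at most $2+\Phi(d)$.

Suppose that $(s,\emptyset)$ is not active. We may assume $t\ge1$. We have $\dim G_t\ge w_t$, because a function that is nonpositive on $G_t$ and positive somewhere on $\operatorname{aff}G_t$ is nonconstant there. Hence $\sum_jn_j\le d+1$, and the charge is at most $1+\Phi(d+1)\le2+\Phi(d)$.

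In both cases $s$ is charged at most $\gamma$. This proves (a).

*Step 5: weak inequalities.* Assume $\mathcal C(m)$. Strict inequalities arise in only two places.

The first is Step 1. There the zero set $H$ of the carrier now has dimension at least $d+1$, whereas $\dim S(s,\emptyset)\le d$. Choose an affine function $\varphi$ that is nonconstant on $H$ and equal to $1$ on $S(s,\emptyset)$. In Step 1, use the valid weak inequality $(h,\varphi)\le_L0$ instead of $h<_L0$.

The second is a truncation that coincides with a given strict inequality $f<_L0$ of rank less than $m$. Replace it by the two weak inequalities $(f,1\pm\varphi)\le_L0$, with $\varphi$ nonconstant on $\{f=0\}$. The corresponding index has no active pair, since its inequality holds on $Q$. It is therefore charged $2\le\gamma$. This proves (b). □

### 4.3. Optimality

**Proof of the last assertion of Theorem 4.3.** Write $d=(a-1)(m+2)+\nu$ with $1\le\nu\le m+2$. Then
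$$\gamma=1+(a-1)(m+1)+\nu .$$
For every $k\ge3$ we construct a set that is described by at most $k+3a$ inequalities, but needs $\gamma k$ inequalities of the kind required in (a) or (b).

*Step 1: the set.* Put $r_j:=m$ for $j<a$, and $r_a:=\min\{\nu-1,m\}$. Split the $n$ coordinates into $t\in\mathbb R^2$, $y\in\mathbb R^{m-2}$ and *blocks*
$$(x^j,z_j,u_j)\in\mathbb R^{r_j}\times\mathbb R\times\mathbb R,\qquad j\in\mathbb N_a,$$
where $u_a$ is omitted unless $\nu=m+2$. Let $R$ be the set defined by
$$x^j\ge_L0\quad(j\le a),\qquad u_j\ge0,\quad u_j\ge z_j\quad(j<a)$$
and, if $\nu=m+2$, also by
$$(x^a_1,\dots,x^a_{m-1},u_a-z_a)\ge_L0\ \text{ for (a)},\qquad u_a\ge0,\ \ u_a\ge z_a\ \text{ for (b)}.$$
These are at most $3a$ weak inequalities of rank at most $m$.

Let $\Pi\subset\mathbb R^2$ be a convex $k$-gon with edge inequalities $\ell_i(t)\ge0$, indexed cyclically. Let $\tau_i$ be the vertex at which $\ell_i=\ell_{i+1}=0$. Put
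$$\omega:=(y,-x^1,z_1,u_1,\dots,-x^a,z_a,u_a).$$
Let $C$ consist of the points of $R$ that satisfy
$$(\ell_i,\ell_{i+1},\omega)\ge_L0,\qquad i\in\mathbb N_k,$$
these inequalities being strict if $\nu=m+2$. They say that $t\in\Pi$, and that $\omega\ge_L0$ (respectively $\omega>_L0$) whenever $t$ is a vertex.

Let $M_{ij}$ be the affine manifold on which $t=\tau_i$, $y=0$ and the first $j-1$ blocks vanish. Then
$$(p,c)\subset C\qquad\text{for all }p\in R\cap M_{ij}\text{ and }c\in C\setminus M_{ij}.\tag{7}$$
Indeed, along this open segment either $t$ is not a vertex, or the part of $\omega$ preceding block $j$ is $>_L0$.

*Step 2: the set has the required property.* The list
$$h^{ij}:=(\ell_i+\ell_{i+1}+u_1+\dots+u_{j-1},\ y)$$
has $m-1$ rows and is $\ge_L0$ on $C$. At a point of $C$ where it vanishes, the constraints force the first $j-1$ blocks to vanish one after another. They then give $x^j=0$ and $z_j\ge0$. Hence the inequalities
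$$\ell_i\ge0,\qquad(h^{ij},-x^j_l)\ge_L0\quad(1\le l\le r_j),\qquad(h^{ij},z_j)\ge_L0$$
are valid. If $\nu=m+2$, so is $(h^{ia},u_a)>_L0$ in case (a), and so is $h^{i,a+1}>_L0$ in case (b).

Conversely, let a point of $R$ satisfy these inequalities. Then $t\in\Pi$, and we may assume $t=\tau_i$. We obtain $y\ge_L0$. If the point lies in $M_{ij}$, then $x^j\le0$ componentwise, so that $x^j=0$, and also $z_j\ge0$. Moreover, $u_j\ge0$ if $j<a$, and $u_a>0$ if $j=a$ and $\nu=m+2$. Running through the blocks shows that the point lies in $C$.

By Theorem 3.2, $C$ has property $\mathcal O(m)$. In case (b), each strict inequality just used has rank $m-1$ and is equivalent to two weak ones of rank $m$. So Theorem 3.5 gives property $\mathcal C(m)$.

*Step 3: inequalities needed for the edges.* Fix a finite system of inequalities $f\le_L0$ of rank at most $m$ that describes $C$, all of them weak in case (b). Since $C$ has nonempty interior, their first rows describe the polyhedron
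$$\operatorname{cl}C=\{t\in\Pi\}\cap\operatorname{cl}R .$$
Each $\ell_i$ defines a facet of it. So for each $i$ some first row is a negative multiple of $\ell_i$. Call such inequalities *lateral*. There are at least $k$ of them.

*Step 4: inequalities needed for the blocks.* Let $\theta$ be either of the two edge directions of $\Pi$ issuing from $\tau_i$. Let $V_\theta$ be the $(m-1)$-dimensional subspace spanned by $\theta$ and the $y$-axes. A small displacement by $\alpha\theta$ in $t$ and by $\eta$ in $y$, with $(\alpha,\eta)>_L0$, moves any point of $R\cap M_{ij}$ into $C$. Hence $C$ touches every point of $(R\cap M_{ij})\setminus C$ along $V_\theta$.

Let $g_{ij}\in M_{ij}$ have $z_j=1$, $u_j=2$ (if this coordinate is present), and all other block coordinates zero. Let $g'_{ij}$ be the same point with $z_j=0$. Both points lie in $C$. Consider the following pairs $(g,v)$:

- $g=g_{ij}$, and $v$ is a vector $>_L0$ in the $x^j$-coordinates;
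- $g=g'_{ij}$, and $v$ is the negative unit vector of the $z_j$-axis.

For each such pair, $g+\delta v\in(R\cap M_{ij})\setminus C$ for all $\delta>0$. As the system is finite, one row $f_l$ of one inequality rejects $g+\delta v$ for arbitrarily small $\delta$. We say that such an inequality has *type* $(i,j)$.

The rows before $f_l$ vanish on the line $g+\mathbb Rv$. Validity gives $f_l(g)=0$, and $f_l$ increases strictly along $v$. In particular $f_l$ is nonconstant, so $l\le m$. Lemma 2.4 now shows that $l=m$, and that the linear part of $(f_1,\dots,f_{m-1})$ is injective on both spaces $V_\theta$. This has two consequences.

First, the inequality is not lateral. Its first row vanishes at $g$, and a function $\ell_{i'}$ that vanishes at $\tau_i$ is constant along one of the two spaces $V_\theta$.

Second, the inequality is weak, since all its $m$ nonconstant rows vanish at $g\in C$. The trace of $f_m$ contains $g$, and by (7) and (F1) it is contained in $M_{ij}$. As $g\notin M_{i'j'}$ when $i'\ne i$ or $j<j'\le a$, an inequality has at most one type.

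At least $r_j$ inequalities of type $(i,j)$ have $f_m(g_{ij})=0$. Otherwise their last rows would all be constant along some $v>_L0$ in the $x^j$-coordinates, and the pair $(g_{ij},v)$ would yield a contradiction. The pair based at $g'_{ij}$ gives one more inequality of type $(i,j)$, with $f_m(g_{ij})<0$.

So far we have found $k\big(1+\sum_j(r_j+1)\big)$ distinct inequalities. This number is $\gamma k$ if $\nu\le m+1$, and $(\gamma-1)k$ if $\nu=m+2$.

*Step 5: the case $\nu=m+2$.* Let $p_i\notin C$ be the point with $t=\tau_i$ and $\omega=0$, and take an inequality of the system that excludes it. These $k$ inequalities are distinct, because $(p_i,p_{i'})\subset C$ for $i\ne i'$.

We have $(p_i,c)\subset C$ for every $c\in C$. By (F1), the row rejecting $p_i$ has empty trace, so the inequality has no type.

It remains to see that it is not lateral. In case (b), at most $m-1$ rows precede the rejecting one, and we argue with $V_\theta$ as in Step 4. In case (a), at most $m$ rows precede it. Here we use the $m$-dimensional subspace $V'_\theta$ of displacements
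$$t=\alpha_1\theta,\qquad y=(\alpha_2,\dots,\alpha_{m-1}),\qquad x^a=(\alpha_1,\dots,\alpha_{m-1},0),\qquad u_a=\alpha_m,$$
with all other coordinates zero. For small $\alpha>_L0$, such a displacement moves $p_i$ into $C$. Thus $C$ touches $p_i$ along $V'_\theta$. By Lemma 2.4, the first row vanishes at $p_i$ and is nonconstant along both spaces $V'_\theta$. So it is not a multiple of any $\ell_{i'}$.

In every case the system has at least $\gamma k$ inequalities. Since $\gamma k/(k+3a)\to\gamma$ as $k\to\infty$, the constant $\gamma$ is optimal. □

### 4.4. Infinite Systems

For infinite systems, lowering the rank costs nothing. This follows directly from a countable intersection property of convex sets that goes back to Klee [6]. We include its short proof.

**Corollary 4.7.** *Let $m\in\mathbb N_n$, and let $C$ be described by $\kappa$ inequalities, where $\kappa$ is an infinite cardinal. If $C$ has property $\mathcal O(m)$, respectively $\mathcal C(m)$, then it is described by at most $\kappa$ strict, respectively weak, inequalities of rank $m$.*

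**Proof.** By Theorem 2.2, $C$ is the intersection of a family $\mathcal K$ of hemispaces of the required kind. The points excluded by any one of the given inequalities form a convex set disjoint from $C$. It therefore suffices to show that every convex set $D$ disjoint from $C$ misses the intersection of a countable subfamily of $\mathcal K$.

We use induction on $\dim D$, the case $D=\emptyset$ being trivial. By Lindelöf's theorem, the set $Z:=\bigcap_{K\in\mathcal K}\operatorname{cl}(K\cap D)$ is the intersection of countably many of these closed sets. If $\dim Z=\dim D$, then $\operatorname{ri}Z\subset K\cap D$ for every $K$, which is impossible. Hence the induction hypothesis applies to $Z\cap D$, and the two countable subfamilies together suffice. □

## References

[1] T. Banakh, I. Hetman: A "hidden" characterization of polyhedral convex sets, Studia Math. 206 (2011) 63–74.

[2] J. M. Borwein, H. Wolkowicz: Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981) 495–530.

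[3] A. Daniilidis, J. E. Martínez-Legaz: Characterizations of evenly convex sets and evenly quasiconvex functions, J. Math. Anal. Appl. 273 (2002) 58–66.

[4] W. Fenchel: A remark on convex sets and polarity, Comm. Sém. Math. Univ. Lund, Tome Supplémentaire (1952) 82–89.

[5] P. C. Hammer: Maximal convex sets, Duke Math. J. 22 (1955) 103–106.

[6] V. Klee: The structure of semispaces, Math. Scand. 4 (1956) 54–64.

[7] V. Klee, E. Maluta, C. Zanco: Basic properties of evenly convex sets, J. Convex Analysis 14 (2007) 137–148.

[8] M. Liu, G. Pataki: Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, Math. Program. 167 (2018) 435–480.

[9] J. E. Martínez-Legaz: Exact quasiconvex conjugation, Z. Oper. Res., Ser. A 27 (1983) 257–266.

[10] J. E. Martínez-Legaz, I. Singer: Lexicographical separation in $\mathbb R^n$, Linear Algebra Appl. 90 (1987) 147–163.

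[11] J. E. Martínez-Legaz, I. Singer: The structure of hemispaces in $\mathbb R^n$, Linear Algebra Appl. 110 (1988) 117–179.

[12] J. E. Martínez-Legaz, J. Vicente-Pérez: Lexicographical representation of convex sets, J. Convex Analysis 19 (2012) 485–496.

[13] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[14] M. S. Scott: Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775 (2026).

[15] P. Scowcroft: A representation of convex semilinear sets, Algebra Universalis 62 (2009) 289–327.
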